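# Clustering Without a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

### The Minimax Rate for Any Number of Clusters

**Abstract.** In pairwise clustering a learner observes $n$ points from an unknown distribution and must partition the whole space, keeping similar points together and dissimilar points apart. We determine the minimax rate for competing with the best of *all* measurable partitions. For bounded similarities the excess risk is $\Theta(n^{-1/2})$, and it is $\Theta(\sqrt{\log(1/\delta)/n})$ at confidence $1-\delta$. The constants are absolute. No regularity is assumed, and the number of clusters may be prescribed or, as in correlation clustering, unrestricted. The upper bound follows from a greedy procedure that extends any clustering of a sample to the whole space at an expected loss of $O(n^{-1/2})$. Its analysis rests on a new Rademacher complexity bound with no dependence on the number of clusters and no logarithmic factors. We also deduce that $\Theta(\varepsilon^{-2})$ random vertices determine the normalized correlation clustering optimum of a graph up to $\varepsilon$.

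**Keywords:** Statistical Clustering, Correlation Clustering, Minimax Rates, Rademacher Complexity, Chaining

## 1 Introduction

Many clustering criteria reward or penalize a pair of points for being placed in the same cluster. Examples are correlation clustering [4], maximum $q$-cut, and the within-cluster point scatter [11]. In statistical learning the data are a sample from a distribution $P$, and the object of interest is a partition of the underlying space. This raises two questions [17, 10]. How should a clustering of the sample be extended to new points? How fast can the result approach the best partition for $P$?

Uniform convergence does not answer them. When $P$ has no atoms, the behaviour of a measurable partition on the sample says nothing about its behaviour elsewhere. The usual remedy is to restrict the partitions to a small class, which introduces an approximation error. In classification such a restriction is needed for any distribution-free rate. In pairwise clustering, however, a new point can be compared with the sample through the similarity function. We show that this suffices for the parametric rate.

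**Previous work.** Bubeck and von Luxburg [10] obtain consistency for general clustering objectives by optimizing over slowly growing classes of nearest neighbour partitions. This gives no distribution-free rate. Clémençon [11] proves the rate $n^{-1/2}$ for the within-cluster scatter, relative to a class of partitions of bounded complexity.

Bounds without a hypothesis class come from property testing. Goldreich, Goldwasser and Ron [14] construct implicit near-optimal partitions of a dense graph from $\mathrm{poly}(1/\varepsilon)$ vertices, and Bonchi et al. [9] do so for correlation clustering. Sharper results concern the optimal *value*. For two labels, the long-standing bound was about $\varepsilon^{-4}$ vertices [2, 21, 18]. The optimal order $\varepsilon^{-2}$ was recently reached for Max-Cut by Bender and Krauthgamer [7] (see also He [15]), and for constraint satisfaction over alphabets of constant size by Bei and Wu [6]. The subsampling theorems for large alphabets [5, 8] have sample sizes that grow with the alphabet. Unrestricted correlation clustering needs a number of labels that grows as $\varepsilon\to0$, so these results do not determine its rate.

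**Summary of our results.** We bound the Rademacher complexity of the class of functions that give the score of the best cluster for a point (Theorem 2). The bound is sharp up to an absolute constant, whatever the number of clusters.

We then describe an extension procedure that runs in polynomial time and applies to the output of any clustering algorithm. In expectation, the population value of the extension is at least the empirical value of the input minus $O(n^{-1/2})$ (Theorem 3).

Together with a lower bound, this determines the minimax rate in expectation and with high probability (Theorems 4 and 5). The Appendix removes the dependence on the number of labels from the $\varepsilon^{-2}$ sampling bound for clustering objectives on finite graphs.

## 2 Notations

We write $[q]=\{1,\dots,q\}$ and $[\infty]=\mathbb N$. The letters $C,c$ denote positive absolute constants, which may change from line to line. Norms of vectors are Euclidean, $A_i$ is the $i$-th row of a matrix $A$, and $\|A\|_F$ is its Frobenius norm. Logarithms are natural unless indicated.

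Let $P$ be a distribution on a measurable space $\mathcal X$. Let $w:\mathcal X^2\to[-1,1]$ be a symmetric measurable similarity, which the learner can evaluate.

**Definition 1 (Rules and values).** For $q\in\{2,3,\dots,\infty\}$, a *rule with $q$ labels* is a measurable map $g$ from $\mathcal X$ to the probability vectors on $[q]$. Its value is
$$V(g)=\mathbb E\big[w(X,X')\langle g(X),g(X')\rangle\big],$$
where $X,X'$ are independent with law $P$. The supremum over all such rules is $V_q^*$, and $V_q^*-V(g)$ is the *excess risk*. The empirical value of labels $a_1,\dots,a_m$ on points $X_1,\dots,X_m$ is
$$\hat V=\binom m2^{-1}\sum_{i<j}w(X_i,X_j)\mathbf 1\{a_i=a_j\}.$$
Its maximum over labels in $[q]$ is $\hat V_q^*$.

A rule labels each point independently at random, and partitions are the rules whose values are point masses. Suppose that a pair costs $\ell_1(x,x')\in[0,1]$ when joined and $\ell_0(x,x')\in[0,1]$ when separated. The expected cost of $g$ is then $\mathbb E\ell_0-V(g)$ with $w=\ell_0-\ell_1$. So Definition 1 covers all the criteria mentioned in the introduction.

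**Definition 2 (Complexities).** For a finite set $T\subset\mathbb R^M$ and independent uniform signs $\epsilon=(\epsilon_i)$, let
$$\mathcal R(T)=\mathbb E\max_{f\in T}\langle\epsilon,f\rangle .$$
For $M=2k$ and a uniformly random $k$-subset $S$ of $[M]$, the *permutational Rademacher complexity* [23] is
$$\mathcal Q(T)=\mathbb E\max_{f\in T}\frac1k\Big(\sum_{i\in S}f(i)-\sum_{i\notin S}f(i)\Big).$$

We need two known facts.

**Theorem 1 ([23], [16]).** *Let $T,T'\subset\mathbb R^M$ be finite. If $M=2k$, then*
$$\mathcal Q(T)\le\Big(1+\frac2{\sqrt{2\pi M}-2}\Big)\frac{\mathcal R(T)}k\le\frac{3\,\mathcal R(T)}k. \tag{1}$$
*For every $M$, with the maximum taken coordinatewise,*
$$\mathcal R\big(\{\max(f,f'):f\in T,\ f'\in T'\}\big)\le\mathcal R(T)+\mathcal R(T'). \tag{2}$$

Inequality (1) is Theorem 3 of Tolstikhin, Zhivotovskiy and Blanchard [23]. Inequality (2) follows from the contraction inequality [16] and the identity $2\max(f,f')=f+f'+|f-f'|$.

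**Definition 3 (Best-response class).** Let $W\in[-1,1]^{M\times N}$ and $q<\infty$. For $b\in\{0,1,\dots,q\}^N$ put
$$f_b(i)=\max_{a\in[q]}\ \sum_{u:\,b_u=a}W_{iu}.$$
The set of all vectors $f_b\in\mathbb R^M$ is denoted by $\mathcal F_q(W)$.

The columns of $W$ are clustered by $b$, with label $0$ marking unused columns. Each row receives the score of the cluster it prefers.

## 3 Complexity and Extension Results

Our main technical result is the following.

**Theorem 2.** *There is an absolute constant $C_0$ such that for all $M,N,q$ and all $W\in[-1,1]^{M\times N}$,*
$$\mathcal R(\mathcal F_q(W))\le C_0N\sqrt M .$$

The order is attained by the all-ones matrix. For comparison, vector contraction [19] gives $2N\sqrt{M\log(q+1)}$, and contraction based on $\ell_\infty$ covers [13] introduces powers of $\log M$. Either loss would appear in the minimax rate. We avoid both by showing that small clusters contribute little, uniformly in $M$.

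**Lemma 1.** *Let $1\le d\le q$. Let $T\subseteq\mathcal F_d(W)$ consist of the vectors $f_b$ for which each label in $[d]$ occurs at most $N/q$ times in $b$. Then*
$$\mathcal R(T)\le Cq^{-1/8}\log(2q)\,N\sqrt M .$$

*Proof.* See Sect. 5.1. ∎

*Proof of Theorem 2.* Renaming the positive labels does not change $f_b$, so we may order the clusters by decreasing size. There are at most $2^k$ clusters with rank in $[2^k,2^{k+1})$, and each has at most $N/2^k$ elements. Thus $f_b$ is a maximum over $k$ of vectors from the classes of Lemma 1 with $2^k$ in place of $q$. By (2),
$$\mathcal R(\mathcal F_q(W))\le CN\sqrt M\sum_{k\ge0}(k+1)2^{-k/8}.\qquad∎$$

We now turn to the extension. The procedure discards the clustered points one at a time and replaces each by a fresh point, which is labelled greedily.

**Definition 4 (Sliding extension).** The input consists of points $X_1,\dots,X_{2m}$ and labels $a_1,\dots,a_m\in[q]$ for the first $m$ of them, where $q<\infty$.

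1. Put the pairs $(X_i,a_i)$, $i\le m$, in a uniformly random order, and renumber them accordingly.
2. For $t=1,\dots,m$, define
$$h_t(x,a)=\sum_{u=t+1}^{m+t-1}w(x,X_u)\mathbf 1\{a_u=a\}.$$
Let $g_t(x)$ be the point mass at the smallest $a\in[q]$ maximizing $h_t(x,a)$. Let $a_{m+t}$ be the label that $g_t$ gives to $X_{m+t}$.
3. Output $\hat g=\frac1m\sum_{t=1}^mg_t$.

The construction takes $O(m^2)$ evaluations of $w$. To label a new point, one draws $t$ uniformly and applies $g_t$, which takes $m-1$ evaluations.

**Theorem 3.** *Let $m\ge2$ and let $X_1,\dots,X_{2m}$ be i.i.d. with law $P$. Let $a_1,\dots,a_m\in[q]$ be computed from $X_1,\dots,X_m$ by any algorithm, possibly randomized, and let $\hat V$ be their empirical value. Then the sliding extension satisfies*
$$\mathbb E\,V(\hat g)\ge\mathbb E\,\hat V-\frac C{\sqrt m}.$$

*Proof.* See Sect. 5.2. ∎

Greedy labelling in random order, analysed by a martingale argument, is due to Mathieu and Schudy [18]. Their basic analysis starts from a sample labelled by an optimal partition of the population. In Theorem 3 the initial labels may be fitted to the sample in any way, and Theorem 2 controls the resulting bias.

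## 4 Clustering Risk Bounds

Applying the extension to an empirical maximizer gives the upper bounds.

**Theorem 4.** *The following hold for all $\mathcal X$, $w$, $P$ and $q\in\{2,3,\dots,\infty\}$.*

*(a) Let $m\ge2$. Let $\hat g$ be the sliding extension, with $\min(q,m)$ labels, of a labelling of $X_1,\dots,X_m$ that attains $\hat V_q^*$. Then*
$$V_q^*-\mathbb E\,V(\hat g)\le\frac C{\sqrt m},\qquad 0\le\mathbb E\,\hat V_q^*-V_q^*\le\frac C{\sqrt m}. \tag{3}$$

*(b) For every $n$ and $\delta\in(0,1/2]$ there is a learner, not depending on $P$, that uses $n$ points and has excess risk at most $C\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.*

**Theorem 5.** *There is a similarity $w$ on a space of three points with the following property. For every $q\in\{2,3,\dots,\infty\}$, every $n$, every $\delta\in(0,1/8]$ and every learner using $n$ points, there is a distribution under which the excess risk is at least*
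$$c\min\Big\{1,\sqrt{\log(1/\delta)/n}\Big\}$$
*with probability at least $\delta$. In particular, the minimax expected excess risk is at least $c/\sqrt n$.*

*Proof.* Both theorems are proved in Sect. 5.3. ∎

We close this section with four comments.

1. There is no approximation error, in contrast to [10, 11]. Competing with every measurable partition has the same worst-case rate as a problem with three points and two clusters.

2. For $q=2$, the order of the second bound in (3) is known from the sampling results cited above [6, 7, 15]. What (3) adds is a constant independent of $q$, and a rule that achieves the value on new points.

3. Maximizing $\hat V$ is NP-hard [4], but Theorem 3 transfers approximation guarantees. If an algorithm approximates the minimal empirical cost within a factor $\lambda$, its extension has expected cost at most $\lambda$ times the population optimum plus $C/\sqrt m$. This applies, for instance, to the pivot algorithm [1] for $\pm1$ similarities.

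4. The output can be made an ordinary partition if $\mathcal X$ is standard Borel and $w(x,x)\ge0$. Fix a refining sequence of finite partitions that separates points. Draw $m$ more pairs, and take the first partition that separates the two points of every such pair whose points are distinct. On each cell use $g_t$ with an independent uniform $t$. By exchangeability, a new pair consists of distinct points in one cell with probability at most $1/(m+1)$. Pairs in different cells are treated as under $\hat g$, and joining equal points cannot lower the value. So the expected value drops by at most $1/(m+1)$.

## 5 Full Proofs

### 5.1 Proof of Lemma 1

Let $b=b(\epsilon)$ attain the maximum in $\mathcal R(T)$ and put $F=f_b$, so that $\mathcal R(T)=\mathbb E\langle\epsilon,F\rangle$. We reveal $F$ gradually, balancing the information spent against the remaining variance. At each scale we work with one smooth window of the spectrum of $W$. The gain in $q$ arises because a row interacts mainly with the small cluster that it prefers.

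For $a\in[d]$, let $\beta_{ua}=\mathbf 1\{b_u=a\}$ and $\beta_a=(\beta_{ua})_{u\le N}$. Let $\alpha_{ia}$ indicate that $a$ is the smallest label attaining the maximum in $F(i)$.

All σ-fields below are finite, and may be generated using auxiliary randomness. For such a σ-field $\mathcal G$, put
$$\pi_{ia}=\mathbb E[\alpha_{ia}\mid\mathcal G],\qquad \rho_{ua}=\mathbb E[\beta_{ua}\mid\mathcal G],\qquad p_{ia}=\alpha_{ia}+\pi_{ia},$$
and $\rho_a=(\rho_{ua})_{u\le N}$. Note that $\sum_ap_{ia}=2$. We track a mutual information, a sum of conditional entropies, and a variance:
$$I(\mathcal G)=I(\epsilon;\mathcal G),\qquad H(\mathcal G)=\sum_uH(b_u\mid\mathcal G),\qquad D(\mathcal G)=\mathbb E\|F-\mathbb E[F\mid\mathcal G]\|^2.$$
Both $H$ and $D$ decrease as $\mathcal G$ grows, and $0\le H\le N\log(2q)$.

For an $M\times N$ matrix $A$, define
$$r_{ia}=\sum_uA_{iu}(\beta_{ua}-\rho_{ua}),\qquad v_{ia}=\sum_uA_{iu}^2\Big(\beta_{ua}+\rho_{ua}+\frac1q\Big),$$
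$$e(A,\mathcal G)=\mathbb E\sum_{i,a}p_{ia}r_{ia}^2,\qquad \tau(A,\mathcal G)=\mathbb E\sum_{i,a}p_{ia}v_{ia}.$$

We write $\mathrm{int}(x)$ for $x$ rounded towards zero. The weights $\nu(z)=\frac13(1+|z|)^{-2}$ on $\mathbb Z$ sum to less than one. Hence every integer random variable $Z$ has entropy at most
$$\log3+2\log(1+\mathbb E|Z|)\le\log3+2\sqrt{\mathbb E|Z|}. \tag{4}$$

The first lemma is a form of chaining with mutual information [3, 24].

**Lemma 2.** *If $(\mathcal G_j)_{j\in\mathbb Z}$ is increasing, and trivial for all sufficiently small $j$, then*
$$\mathbb E\langle\epsilon,F\rangle\le\sum_j\big(2^{-j}I(\mathcal G_j)+2^jD(\mathcal G_j)\big).$$

*Proof.* We may assume that the sum is finite. Then $F_j=\mathbb E[F\mid\mathcal G_j]$ tends to $F$ in $L_2$, and $\mathbb E\langle\epsilon,F\rangle=\sum_j\mathbb E\langle\epsilon,F_j-F_{j-1}\rangle$.

For a fixed vector $z$ we have $\log\mathbb E\exp\langle\epsilon,z\rangle\le\|z\|^2/2$. Apply the Donsker–Varadhan inequality to the conditional law of $\epsilon$ given $\mathcal G_j$, with $z=2^j(F_j-F_{j-1})$. This gives
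$$\mathbb E\langle\epsilon,F_j-F_{j-1}\rangle\le2^{-j}I(\mathcal G_j)+2^{j-1}\mathbb E\|F_j-F_{j-1}\|^2.$$
The last expectation is at most $D(\mathcal G_{j-1})$. ∎

The variance of a maximum is controlled by the labels that win or are likely to win.

**Lemma 3.** *For every $A$ and $\mathcal G$,*
$$D(\mathcal G)\le4e(A,\mathcal G)+8\,\mathbb E\sum_a\|(W-A)(\beta_a-\rho_a)\|^2.$$

*Proof.* Let $(F',\beta')$ be a copy of $(F,\beta)$ that is conditionally independent of $\epsilon$ given $\mathcal G$. By symmetry, $D(\mathcal G)=\sum_i\mathbb E(F(i)-F'(i))_+^2$. If $\alpha_{ia}=1$, then
$$F(i)-F'(i)\le\langle W_i,\beta_a-\rho_a\rangle-\langle W_i,\beta_a'-\rho_a\rangle .$$
Conditional independence gives
$$\mathbb E\,\alpha_{ia}\langle W_i,\beta'_a-\rho_a\rangle^2=\mathbb E\,\pi_{ia}\langle W_i,\beta_a-\rho_a\rangle^2 .$$
Therefore $D(\mathcal G)\le2e(W,\mathcal G)\le4e(A,\mathcal G)+4e(W-A,\mathcal G)$. Now use $p_{ia}\le2$ in the last term. ∎

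The next lemma converts the error $e$ into a decrease of entropy. Rows are sampled according to weighted squared norms, as in the randomized Kaczmarz method [22]. Entropy serves as the potential, as in correlation rounding [20].

**Lemma 4 (One probe).** *Let $A\ne0$ and $0<\eta\le1/(12\|A\|_F^2)$. For every $\mathcal G$ there is $\mathcal G'\supseteq\mathcal G$ such that*
$$I(\mathcal G')-I(\mathcal G)\le C\eta\,\tau(A,\mathcal G)\log(2q),\qquad \eta\,e(A,\mathcal G)\le8\big(H(\mathcal G)-H(\mathcal G')\big).$$

*Proof.* Write $e,\tau$ for $e(A,\mathcal G),\tau(A,\mathcal G)$. If $e=0$, take $\mathcal G'=\mathcal G$. Otherwise put $\kappa=\sqrt{e/(12\tau)}$. Zero rows of $A$ play no role and are omitted. We have
$$\|A_i\|^2/q\le v_{ia}\le3\|A_i\|^2,\qquad \tau\ge2\|A\|_F^2/q. \tag{5}$$

Given $\epsilon$ and $\mathcal G$, select the pair $(i,a)$ with probability $\eta p_{ia}v_{ia}$, and select nothing with the remaining probability. By (5) the selection probabilities sum to at most $1/2$. The unconditional probability of a selection is $\eta\tau$. If $(i,a)$ is selected, report $(i,a,Z)$, where
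$$Z=\mathrm{int}\Big(\frac{r_{ia}\|A_i\|}{\kappa v_{ia}}\Big).$$
Otherwise report $\varnothing$. Let $\mathcal G'$ be generated by $\mathcal G$ and the report.

*Information.* By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|Z|;\text{ selection}\big]\le\frac\eta\kappa\,\mathbb E\sum_{i,a}p_{ia}|r_{ia}|\sqrt{qv_{ia}}\le\frac\eta\kappa\sqrt{qe\tau}=\eta\tau\sqrt{12q}.$$
The increment of $I$ is at most the expected log-likelihood ratio of the report, given $\epsilon$ and $\mathcal G$, with respect to any fixed subprobability measure $Q$. Take
$$Q(\varnothing)=1-\eta\tau,\qquad Q(i,a,z)=\eta\tau\,\frac{\|A_i\|^2}{q\|A\|_F^2}\,\nu(z).$$
At $\varnothing$ the log-ratio is at most $-\log(1-\eta\tau)\le2\eta\tau$. At $(i,a,Z)$ the ratio is at most $9q^2(1+|Z|)^2$, by (5). Jensen's inequality now gives
$$I(\mathcal G')-I(\mathcal G)\le\eta\tau\big(2+\log(9q^2)+2\log(1+\sqrt{12q})\big).$$

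*Entropy.* Let $(i_*,a_*)$ be the selected pair and put $\hat z=\kappa Z/\|A_{i_*}\|$. If nothing is selected, put $\hat z=0$ and let $(i_*,a_*)$ be a fixed pair. When $(i,a)$ is selected,
$$|\hat z|\le|r_{ia}|/v_{ia},\qquad |\hat z-r_{ia}/v_{ia}|\le\kappa/\|A_i\|.$$
Since $v_{ia}/\|A_i\|\le\sqrt{3v_{ia}}$, we obtain
$$\mathbb E[\hat z\,r_{i_*a_*}]\ge\eta e-\eta\kappa\sqrt{3e\tau}=\frac{\eta e}2,\qquad \mathbb E[\hat z^2v_{i_*a_*}]\le\eta e. \tag{6}$$

Let $\rho'_{ua}=\mathbb E[\beta_{ua}\mid\mathcal G']$. The triple $(\hat z,i_*,a_*)$ is $\mathcal G'$-measurable, so $\beta$ may be replaced by $\rho'$ in both expectations in (6). With $0/0=0$, Cauchy–Schwarz gives
$$\frac{\eta e}2\le\mathbb E\sum_u\hat zA_{i_*u}(\rho'_{ua_*}-\rho_{ua_*})\le\sqrt{\eta e}\,\Big(\mathbb E\sum_{u,a}\frac{(\rho'_{ua}-\rho_{ua})^2}{\rho'_{ua}+\rho_{ua}}\Big)^{1/2}.$$
For probability vectors $\mu',\mu$ we have
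$$\sum_a\frac{(\mu'_a-\mu_a)^2}{\mu'_a+\mu_a}\le2\sum_a\big(\sqrt{\mu'_a}-\sqrt{\mu_a}\big)^2\le2\,\mathrm{KL}(\mu'\|\mu).$$
Apply this to the conditional laws of $b_u$ given $\mathcal G'$ and given $\mathcal G$. The expected divergences sum over $u$ to $H(\mathcal G)-H(\mathcal G')$. Hence $\eta e/4\le2(H(\mathcal G)-H(\mathcal G'))$. ∎

We now define the spectral windows. Assume $W\neq0$ and take a singular value decomposition $W=\sum_k\sigma_kx_ky_k^\top$ with all $\sigma_k>0$. Then $\sum_k\sigma_k^2\le MN$. Put
$$L=\lceil q^{1/4}\rceil,\qquad n_k=\Big\lfloor\log_2\frac{\sqrt M}{\sigma_k^2}\Big\rfloor,\qquad \chi(j)=\min\{1,(2-|j|/L)_+\},$$
$$W^j=\sum_k\chi(j-n_k)\,\sigma_kx_ky_k^\top\qquad(j\in\mathbb Z).$$
Only finitely many $W^j$ are nonzero. Since $\sum_j\chi(j)^2\le4L$, we have
$$\sum_j\|W^j\|_F^2\le4LMN. \tag{7}$$

The entries of $W^j$ need not be bounded by an absolute constant. Even so, the windows cannot all concentrate on a sparse pattern that has a bounded factorization. The argument is an analogue of the IMS localization formula [12].

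**Lemma 5.** *Let $\Omega_{iu}=\langle\xi_i,\zeta_u\rangle\ge0$, where $\xi_i,\zeta_u$ lie in a Hilbert space, $\|\xi_i\|\le2$ and $\|\zeta_u\|\le1$. Then*
$$\sum_j\sum_{i,u}\Omega_{iu}(W^j_{iu})^2\le4L\sum_{i,u}\Omega_{iu}+\frac{CMN}L .$$

*Proof.* Define
$$K(s)=\sum_j\chi(j)\chi(j+s),\qquad c_{kl}=\Big\langle\sum_ix_k(i)x_l(i)\xi_i,\ \sum_uy_k(u)y_l(u)\zeta_u\Big\rangle .$$
The left-hand side of the lemma equals $\sum_{k,l}K(n_k-n_l)\sigma_k\sigma_lc_{kl}$. Replacing every $K(n_k-n_l)$ by $K(0)$ turns this sum into
$$K(0)\sum_{i,u}\Omega_{iu}W_{iu}^2\le4L\sum_{i,u}\Omega_{iu}.$$

We bound the error of the replacement. First,
$$0\le K(0)-K(s)=\frac12\sum_j(\chi(j+s)-\chi(j))^2\le\frac{s^2}2\sum_j(\chi(j+1)-\chi(j))^2=\frac{s^2}L .$$
Second, $|n_k-n_l|\le1+2|\log_2(\sigma_k/\sigma_l)|$, and the function $t\,(1+2\log_2(1/t))^2$ is bounded on $(0,1]$. Hence
$$\sigma_k\sigma_l(n_k-n_l)^2\le C(\sigma_k^2+\sigma_l^2).$$
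Third, Bessel's inequality gives
$$\sum_l\Big\|\sum_ix_k(i)x_l(i)\xi_i\Big\|^2\le\sum_ix_k(i)^2\|\xi_i\|^2\le4,$$
and the corresponding sum for the $\zeta_u$ is at most $1$. Thus $\sum_l|c_{kl}|\le2$ for every $k$. Since $c_{kl}=c_{lk}$, the error is at most
$$\frac CL\sum_{k,l}(\sigma_k^2+\sigma_l^2)|c_{kl}|\le\frac{4C}L\sum_k\sigma_k^2\le\frac{4CMN}L .\qquad∎$$

*Proof of Lemma 1.* Put $\gamma=q^{1/8}/\sqrt M$. Starting from the trivial σ-field, we obtain $\mathcal G_j$ from $\mathcal G_{j-1}$ in two steps.

(i) Reveal $\mathrm{int}(2^j\sigma_k\langle y_k,\beta_a\rangle)$ for every $a$ and every $k$ with $n_k<j-L$.

(ii) If $W^j\neq0$, apply Lemma 4 successively $T_j$ times, with $A=W^j$ and $\eta=\gamma2^j/T_j$. Here $T_j$ is any integer large enough for the lemma to apply.

Both steps are empty for all sufficiently small $j$, so the construction is well defined. We bound the two sums in Lemma 2.

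**Step 1: directions outside the window.** Put $\theta_{ka}=(\mathbb E\langle y_k,\beta_a\rangle^2)^{1/2}$, so that $\sum_k\theta_{ka}^2\le N$. Put also $\Lambda=q2^{-L/2}N\sqrt M$. The definition of $n_k$ gives $\sigma_k^2/\sqrt M\le2^{-n_k}\le2\sigma_k^2/\sqrt M$. Summing geometric series, we get
$$\sum_{a,k}\ \sum_{j>n_k+L}2^{-j}\le2\Lambda,\qquad \sum_{a,k}\ \sum_{j<n_k-L}2^j\sigma_k^2\theta_{ka}^2\le\Lambda, \tag{8}$$
$$\sum_{a,k}\ \sum_{j>n_k+L}2^{-j/2}(\sigma_k\theta_{ka})^{1/2}\le C2^{-L/2}M^{-1/4}\sum_{a,k}\sigma_k^{3/2}\theta_{ka}^{1/2}\le C\Lambda. \tag{9}$$
The last step uses Hölder's inequality: $\sum_k\sigma_k^{3/2}\theta_{ka}^{1/2}\le(MN)^{3/4}N^{1/4}$.

**Step 2: variance.** Let $\mathcal G$ be any σ-field of stage $j$ that includes step (i). The matrix $W-W^j$ involves only indices $k$ with $|j-n_k|>L$. For $n_k<j-L$, the number $\sigma_k\langle y_k,\beta_a\rangle$ is known to within $2^{-j}$. Since the $x_k$ are orthonormal,
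$$\mathbb E\sum_a\|(W-W^j)(\beta_a-\rho_a)\|^2\le R_j:=\sum_a\Big(\sum_{k:\,n_k<j-L}4^{-j}+\sum_{k:\,n_k>j+L}\sigma_k^2\theta_{ka}^2\Big).$$
By monotonicity of $D$ and Lemma 3, $D(\mathcal G_j)\le4e(W^j,\mathcal G)+8R_j$. Average this over the $T_j$ σ-fields that immediately precede the probes, and use the entropy bound of Lemma 4. The result is
$$2^jD(\mathcal G_j)\le\frac{32}\gamma\big(H(\mathcal G_{j-1})-H(\mathcal G_j)\big)+8\cdot2^jR_j .$$
This also holds when $W^j=0$, because then $e(W^j,\mathcal G)=0$. Summing over $j$ and using (8),
$$\sum_j2^jD(\mathcal G_j)\le\frac{32N\log(2q)}\gamma+24\Lambda. \tag{10}$$

**Step 3: cost of the probes.** The σ-fields that precede the probes, over all stages, form a finite increasing chain. Along it $\pi_{ia}$ is a martingale, which we close by appending $\alpha_{ia}$. Let $\pi^*_{ia}$ be the maximum of this martingale. Doob's inequality gives
$$\mathbb E\sum_a(\pi_{ia}^*)^2\le4\,\mathbb E\sum_a\alpha_{ia}^2=4 .$$
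Define
$$\Omega_{iu}=\mathbb E\sum_a\pi^*_{ia}\beta_{ua}.$$
This matrix satisfies the hypothesis of Lemma 5 in the space of square integrable random vectors in $\mathbb R^d$. Each cluster has at most $N/q$ elements and $d\le q$, so
$$\sum_u\Omega_{iu}\le\frac Nq\,\mathbb E\sum_a\pi^*_{ia}\le\frac{2N}{\sqrt q}.$$

For every $\mathcal G$ in the chain,
$$\mathbb E\,\alpha_{ia}\rho_{ua}=\mathbb E\,\pi_{ia}\rho_{ua}=\mathbb E\,\pi_{ia}\beta_{ua}.$$
Both $\alpha_{ia}$ and $\pi_{ia}$ are at most $\pi^*_{ia}$. Therefore
$$\tau(W^j,\mathcal G)\le\tau_j:=4\sum_{i,u}\Omega_{iu}(W^j_{iu})^2+\frac2q\|W^j\|_F^2 .$$
Lemma 5 and (7) give
$$\sum_j\tau_j\le CMN\Big(\frac L{\sqrt q}+\frac1L\Big)\le CMNq^{-1/4}. \tag{11}$$

**Step 4: information.** Use (4) for step (i) and Lemma 4 for step (ii):
$$I(\mathcal G_j)-I(\mathcal G_{j-1})\le C\sum_a\sum_{k:\,n_k<j-L}\Big(1+(2^j\sigma_k\theta_{ka})^{1/2}\Big)+C\gamma2^j\tau_j\log(2q).$$
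By (8), (9) and (11),
$$\sum_j2^{-j}I(\mathcal G_j)=2\sum_j2^{-j}\big(I(\mathcal G_j)-I(\mathcal G_{j-1})\big)\le C\Lambda+C\gamma MNq^{-1/4}\log(2q). \tag{12}$$

Insert (10) and (12) into Lemma 2. With our choice of $\gamma$, the two terms that contain it are at most $Cq^{-1/8}\log(2q)N\sqrt M$. Since $L\ge q^{1/4}$, we also have $\Lambda\le Cq^{-1/8}N\sqrt M$. ∎

### 5.2 Proof of Theorem 3

After the random reordering, the pairs $(X_i,a_i)_{i\le m}$ are exchangeable, and they are independent of $X_{m+1},\dots,X_{2m}$. The unlabelled points $X_1,\dots,X_{2m}$ are still i.i.d. For $0\le t\le m$, put
$$U_t=\sum_{t<i<j\le m+t}w(X_i,X_j)\mathbf 1\{a_i=a_j\},$$
so that $U_0=\binom m2\hat V$.

**Step 1: one replacement.** Fix $t\in[m]$ and let
$$\tilde f_t(x)=\max_{a\in[q]}\big(h_t(x,a)+w(x,X_t)\mathbf 1\{a_t=a\}\big).$$
This differs from $\max_ah_t(x,a)$ by at most $1$. Hence
$$U_{t-1}-U_t=h_t(X_t,a_t)-\max_ah_t(X_{m+t},a)\le\tilde f_t(X_t)-\tilde f_t(X_{m+t})+2. \tag{13}$$

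Let $S=\{t,\dots,m\}$ and $S'=\{m+t,\dots,2m\}$. Both sets have $k=m-t+1$ elements.

Each sum $h_s$ with $s<t$ contains all the pairs indexed by $S$. By induction on $s$, permuting these pairs does not change the labels $a_{m+1},\dots,a_{m+t-1}$. So it does not change $\tilde f_t$ either. Moreover, the points indexed by $S'$ are independent of $\tilde f_t$. Therefore
$$\mathbb E\big[\tilde f_t(X_t)-\tilde f_t(X_{m+t})\big]=\mathbb E\,\frac1k\Big(\sum_{i\in S}\tilde f_t(X_i)-\sum_{i\in S'}\tilde f_t(X_i)\Big). \tag{14}$$

The function $\tilde f_t$ belongs to the family
$$x\mapsto\max_{a\in[q]}\sum_{u:\,b_u=a}w(x,X_u),\qquad b\in\{0,\dots,q\}^{2m}.$$
Bound (14) by the expected maximum over this family. The bound involves only the unlabelled points, and the family is unchanged when they are permuted. We may thus replace $(S,S')$ by a uniformly random split of $S\cup S'$ into halves.

The bound then equals $\mathbb E\,\mathcal Q(\mathcal F_q(W))$, where $W=(w(X_i,X_u))$ has rows $i\in S\cup S'$ and columns $u\in[2m]$. By (1) and Theorem 2, it is at most
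$$\frac3k\,C_0\cdot2m\sqrt{2k}\le\frac{9C_0m}{\sqrt k}.$$
Summing (13) over $t$ gives
$$\mathbb EU_m\ge\mathbb EU_0-18C_0m^{3/2}-2m. \tag{15}$$

**Step 2: from the fresh points to the rule.** Define the $\mathbb R^q$-valued functions
$$\phi_s(x)=w(x,X_{m+s})\,g_s(X_{m+s}),\qquad \bar\phi_s(x)=\int w(x,x')g_s(x')\,dP(x').$$
Write $(\phi,g)=\int\langle\phi(x),g(x)\rangle\,dP(x)$.

The rule $g_t$ and the functions $\phi_s$ with $s<t$ are determined before $X_{m+t}$ is seen. Hence
$$\mathbb EU_m=\mathbb E\sum_{s<t}(\phi_s,g_t).$$
By symmetry of $w$,
$$m^2V(\hat g)=\sum_{s,t}(\bar\phi_s,g_t)\ge2\sum_{s<t}(\bar\phi_s,g_t)-m .$$

For each fixed $x$, the vectors $\phi_s(x)-\bar\phi_s(x)$ are martingale differences with expected squared norm at most $1$. Since $\|g_t(x)\|\le1$,
$$\mathbb E\Big|\sum_{s<t}(\phi_s-\bar\phi_s,g_t)\Big|\le\int\mathbb E\Big\|\sum_{s<t}\big(\phi_s(x)-\bar\phi_s(x)\big)\Big\|\,dP(x)\le\sqrt m$$
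for each fixed $t$. It follows that
$$m^2\,\mathbb EV(\hat g)\ge2\,\mathbb EU_m-2m^{3/2}-m .$$
Combining this with (15) and $|\hat V|\le1$, we conclude that
$$\mathbb EV(\hat g)\ge\mathbb E\hat V-\frac{36C_0+2}{\sqrt m}-\frac6m .\qquad∎$$

### 5.3 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* (a) Label the sample by any fixed rule $g$. The expected empirical value is $V(g)$, so $\mathbb E\hat V_q^*\ge V_q^*$. A partition of $m$ points needs at most $m$ labels, so Theorem 3 applies with $\min(q,m)$ labels. It gives
$$V_q^*\ge\mathbb EV(\hat g)\ge\mathbb E\hat V_q^*-\frac C{\sqrt m}\ge V_q^*-\frac C{\sqrt m},$$
which proves (3).

(b) We use standard confidence amplification. Let $J=\lceil\log_2(2/\delta)\rceil$. If $n<8J$ the claim is trivial, because the excess risk is at most $2$.

Otherwise run the learner from (a) on $J$ disjoint blocks, with $m=\lfloor n/(4J)\rfloor$. The excess risk is nonnegative. By Markov's inequality, each run has excess risk at most $2C/\sqrt m$ with probability at least $1/2$. So some run does with probability at least $1-\delta/2$.

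Form $\lfloor n/4\rfloor$ disjoint pairs from the unused points. Return the candidate $g$ with the largest average of $w(x,x')\langle g(x),g(x')\rangle$ over these pairs. By Hoeffding's inequality, with probability at least $1-\delta/2$ all $J$ averages are within $C\sqrt{\log(4J/\delta)/n}$ of the true values. Adding the errors proves the claim. ∎

*Proof of Theorem 5.* Let $\mathcal X=\{0,1,2\}$. Put $w(0,1)=w(0,2)=1$, $w(1,2)=-1$ and $w(x,x)=0$. For $0<\varepsilon\le1/8$, let
$$P_\pm=\Big(\frac14,\ \frac38\pm\varepsilon,\ \frac38\mp\varepsilon\Big),$$
and denote the corresponding values by $V_\pm$.

For a rule $g$, put $s_{xy}=\langle g(x),g(y)\rangle$. Label the three points independently according to $g$. If point $0$ is joined to both others, then these two are joined as well. Hence $s_{01}+s_{02}-s_{12}\le1$, and
$$V_+(g)+V_-(g)=\frac38(s_{01}+s_{02})-\Big(\frac9{16}-4\varepsilon^2\Big)s_{12}\le\frac38 .$$

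Under either distribution, joining point $0$ only to the heavier of the other two uses two labels and has value $3/16+\varepsilon/2$. So the two excess risks of any rule sum to at least $\varepsilon$. Furthermore,
$$\mathrm{KL}(P_+\|P_-)=2\varepsilon\log\frac{3/8+\varepsilon}{3/8-\varepsilon}\le16\varepsilon^2 .$$

The Bretagnolle–Huber inequality gives $P_+^n(B)+P_-^n(B^c)\ge\frac12\exp(-16n\varepsilon^2)$ for every event $B$, which may also depend on the learner's randomness. Let $B$ be the event that the output has excess risk at least $\varepsilon/2$ for $P_+$. On $B^c$ it has excess risk at least $\varepsilon/2$ for $P_-$. So under one of the two distributions, the excess risk is at least $\varepsilon/2$ with probability at least $\frac14\exp(-16n\varepsilon^2)$.

Take
$$\varepsilon=\min\Big\{\frac18,\ \frac14\sqrt{\frac{\log(1/(4\delta))}n}\Big\},$$
and note that $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$. The bound in expectation follows from the case $\delta=1/8$. ∎

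## Appendix: Sampling a Finite Graph

Let $w$ be a symmetric weight function on $[N]^2$ with values in $[-1,1]$ and zero diagonal. For $S\subseteq[N]$, let $\mathrm{opt}_q(S)$ be the largest empirical value of a partition of $S$ into at most $q$ clusters. The case $q=\infty$ is correlation clustering.

**Corollary 1.** *Let $S$ be a uniformly random $k$-subset of $[N]$, where $2\le k\le N$. For every $q\in\{2,3,\dots,\infty\}$,*
$$\mathbb E\,\big|\mathrm{opt}_q(S)-\mathrm{opt}_q([N])\big|\le\frac C{\sqrt k}.$$

*Proof.* Let $P$ be uniform on $[N]$ and put $\lambda=1-1/N\ge1/2$. Because the diagonal is zero, the value of a rule is the mean value of the partition obtained by labelling the vertices independently. Thus $V_q^*=\lambda\,\mathrm{opt}_q([N])$.

We use the standard coupling of sampling with and without replacement. Draw $X_1,\dots,X_k$ independently from $P$, and let $S$ be a uniformly random $k$-set containing them. By symmetry $S$ is uniform. For $i\ne j$, given $S$, the points $X_i,X_j$ are distinct with probability $\lambda$, and in that case they form a uniform pair from $S$.

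Consequently, a partition of $S$ chosen as a function of $S$ induces labels on $X_1,\dots,X_k$ whose empirical value has conditional mean $\lambda$ times the value of that partition. Taking an optimal partition of $S$ and using (3),
$$\lambda\,\mathbb E\,\mathrm{opt}_q(S)\le\mathbb E\hat V_q^*\le\lambda\,\mathrm{opt}_q([N])+\frac C{\sqrt k}.$$

Now let $Y$ be the value on $S$ of a fixed optimal partition of $[N]$. Then $Y\le\mathrm{opt}_q(S)$ and $\mathbb EY=\mathrm{opt}_q([N])$. By the same coupling, $\lambda Y$ is a conditional expectation of a U-statistic of order two with kernel bounded by $1$. So its variance is at most $2/k$. Hence
$$\mathbb E\big|\mathrm{opt}_q(S)-\mathrm{opt}_q([N])\big|\le\mathbb E[\mathrm{opt}_q(S)-Y]+\mathbb E|Y-\mathbb EY|\le\frac C{\sqrt k}.\qquad∎$$

Thus $O(\varepsilon^{-2})$ vertices suffice for accuracy $\varepsilon$, uniformly in $q$. This order is also necessary. Give weight $1$ to the pairs of distinct vertices inside a set of $pN$ vertices, and weight $0$ to all other pairs. The optimum tends to $p^2$ as $N\to\infty$, and distinguishing $p=1/2$ from $p=1/2+3\varepsilon$ requires $\Omega(\varepsilon^{-2})$ sampled vertices.
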